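# Sharp Worst-Case Rates for Newton Boosting with Small Cosine Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

A Heterogeneous Newton Boosting Machine (HNBM) fits the Newton direction with a hypothesis from a randomly drawn subclass. Parnell et al. proved that each round shrinks its expected optimality gap by the factor $1-\Theta^2/\kappa^2$, where $\Theta$ is the minimum cosine angle and $\kappa$ is the condition number of the loss. Gradient boosting achieves $1-\Theta^2/\kappa$. We show that no method whose hypotheses come from exact Newton fits can remove the extra factor $\kappa$, even with line search, momentum, fully corrective updates and unlimited parallel fits. For every $\kappa>1$, $\Theta\le 1/5$ and $M$, we construct an instance on which all such methods retain at least a fraction $\big(1-\frac{\Theta^2}{\kappa^2(1-4\Theta)^2}\big)^M$ of the initial gap after $M$ rounds. For the L2-regularized logistic loss, we show that the optimal worst-case rate is $1-(\frac12+o(1))\Theta^2\log\kappa/\kappa^2$ as $\kappa\to\infty$ and $\Theta\to0$, and that the HNBM attains it with a larger constant learning rate. The hard instances depend on $M$ and use specially constructed finite hypothesis classes, which are not decision trees.

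## 1 Introduction

Libraries such as XGBoost [2] and SnapBoost [1] choose each new hypothesis by a least-squares fit whose weights are second derivatives of the loss. This Newton fit often outperforms the gradient fit in experiments [3], but its convergence guarantee is weaker. Per digit of accuracy, gradient boosting needs $O(\kappa/\Theta^2)$ rounds [4], whereas the analysis of the HNBM in [1] gives $O(\kappa^2/\Theta^2)$.

It is tempting to blame the analysis, which uses the very small learning rate $1/\kappa$. A line search might recover the lost factor. Failing that, one could add momentum, refit all coefficients after each round, or fit every subclass instead of sampling one. We show that none of these changes helps in the worst case. For small $\Theta$, they do not even improve the leading constant.

**Contributions.**

- We define a class of *Newton boosters* that contains all these variants, and give a general way to build hypothesis classes on which the whole class is slow (Lemma 1).
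- For $\kappa>1$ and $\Theta\le1/5$, we show that no Newton booster improves the quantity $\Theta^2/\kappa^2$ of [1] by more than a factor $(1-4\Theta)^{-2}$ under the same assumptions (Theorem 3).
- For the L2-regularized logistic loss, we determine the optimal rate and its leading constant as $\kappa\to\infty$ and $\Theta\to0$. It improves on [1] by a factor $\frac12\log\kappa$ (Theorem 4).

### 1.1 Related Work

**Newton Boosting.** The rate of [1] extends the rate $1-1/\kappa^2$ for damped Newton's method [5]. Zozoulenko et al. [6] obtain a bound with one explicit factor of $\kappa$ for Hessian-dominated losses, using an angle measured in the Hessian norm along the trajectory. Our results exclude such a bound in terms of the Euclidean angle of [1], even for the regularized logistic loss. The cubic scheme of [7] takes damped Newton steps, so our lower bounds apply to it. We know of no earlier lower bound for Newton boosting in terms of $\kappa$ and $\Theta$.

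**First-Order Boosting.** The minimum cosine angle is due to Lu and Mazumder [4]. Lu et al. [8] reach $O(\sqrt\kappa/\Theta^2)$ rounds per digit by fitting corrected residuals. The lower bounds of [9, 10] concern first-order methods on losses that are not strongly convex.

**Lower Bounds in Optimization.** Line search with inexact gradients is analyzed exactly in [11]. We borrow three ideas from elsewhere. Revealing one subspace per round is the classical device for first-order lower bounds [12]. Arjevani and Shamir [13] use Hessians that are uninformative at the query points. Knyazev and Lashuk [14] use conjugate directions to show that variable preconditioning can make conjugate gradients as slow as steepest descent. The additional difficulty here is that no adversary answers the queries: the booster knows the instance, and receives the exact best fit from a fixed class at any point it can reach.

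## 2 Limits of Newton Boosting

### 2.1 Preliminaries

We use the setting of [1]. Dividing the loss by its strong convexity constant gives the following normalization.

**Assumption 1 (Curvature).** The loss $l(y,z)\ge0$ is twice differentiable in $z$, with $1\le l''\le\kappa$.

We identify hypotheses with their prediction vectors and give example $i$ a positive rational weight $m_i$. Clearing denominators and repeating examples yields an unweighted dataset with the same fits, angles and relative gaps. Put
$$L(f)=\sum_i m_i\,l(y_i,f_i),\qquad \langle b,b'\rangle=\sum_i m_ib_ib'_i,\qquad \|b\|_f^2=\sum_i m_i\,l''(y_i,f_i)\,b_i^2 .$$
Norms, gradients and projections refer to $\langle\cdot,\cdot\rangle$.

An *instance* consists of a dataset, finite sets $\mathcal H^{(1)},\dots,\mathcal H^{(K)}$ of nonzero vectors, and probabilities $\Phi=(\phi_1,\dots,\phi_K)$. The $k$-th subclass comprises the scalar multiples of members of $\mathcal H^{(k)}$. Let $V$ be the span of all hypotheses, let $g(f)$ be the projection of $\nabla L(f)$ onto $V$, and let $\Delta(f)=L(f)-\min_VL$. For $f,f'\in V$, smoothness and strong convexity give
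$$\|f-f'\|\le\|g(f)-g(f')\|\le\kappa\|f-f'\|,\qquad 2\Delta(f)\le\|g(f)\|^2\le2\kappa\Delta(f).\tag{1}$$

**Definition 1 (Minimum cosine angle [1, 4]).** The angle of an instance is
$$\min_{c\in V\setminus\{0\}}\ \sum_{k=1}^K\phi_k\max_{b\in\mathcal H^{(k)}}|\cos(b,c)|.$$

### 2.2 Newton Boosters

A *Newton fit* at $f$ is a minimizer of $\langle\nabla L(f),h\rangle+\frac12\|h\|_f^2$ over a subclass. It has the form $h=-\langle b,g(f)\rangle\, b/\|b\|_f^2$, where $b\in\mathcal H^{(k)}$ maximizes the *score*
$$\Gamma(b;f)=|\langle b,g(f)\rangle|\,/\,\|b\|_f .$$
The HNBM starts at $f^0=0$. In each round it draws a subclass from $\Phi$ and adds a fixed multiple of the Newton fit at its current ensemble. We allow much more.

> **Algorithm 1: Newton booster**
>
> 1. Set $F_0=\{0\}$.
> 2. For $m=1,\dots,M$, compute Newton fits at any number of points of $F_{m-1}$, using any subclasses. Let $F_m$ be the span of $F_{m-1}$ and these fits.
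> 3. Output any $f^M\in F_M$.

All choices, including tie-breaking, may be random and may depend on the entire instance. Algorithm 1 covers arbitrary learning rates, line search, momentum, dropout and fully corrective updates. It also covers fitting every subclass and keeping the best, which is the selection rule of KTBoost [16].

### 2.3 Reduction to Chains

Fix $0<\Theta\le1/5$, and put
$$\Lambda=\kappa(\Theta^{-2}-6),\qquad \pi(b)=\sqrt{(\Lambda-\|b\|^2)/\kappa}\quad\text{for }\|b\|^2\le\Lambda .$$

**Definition 2 (Chain).** A chain of length $M$ consists of a dataset, subspaces $\{0\}=V_0\subsetneq V_1\subset\dots\subset V_M\subset V$ of prediction vectors, and sets $\mathcal B_s\subset\{b\in V_s:\|b\|^2\le\Lambda\}$. With $g$ and $\Delta$ taken relative to $V$, we require that $g$ has no zero on $V_M$. We also require that, for some $\delta>0$, all $1\le s\le M$ and all $f\in V_{s-1}$:

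(i) every $b\in\mathcal B_s$ satisfies $|\langle b,g(f)\rangle|\le\|g(f)\|$;

(ii) some $b\in\mathcal B_s$ satisfies
$$\frac{\langle b,g(f)\rangle^2}{\|b\|_f^2+\pi(b)^2}\ \ge\ (1+\delta)\frac{\|g(f)\|^2}{\Lambda}.$$

We will force a booster to traverse a chain one subspace at a time. This uses a property of the loss that holds in both of our applications.

**Assumption 2 (Gates).** Each $l''(y,\cdot)$ is uniformly continuous. There are labels $y_+,y_-$, possibly equal, such that $\varphi=\frac12\big(l(y_+,\cdot)+l(y_-,\cdot)\big)$ satisfies $\varphi'(0)=0$, $\varphi''(0)=\kappa$, and $\varphi''(z)\to1$ as $|z|\to\infty$.

**Lemma 1.** *Under Assumptions 1 and 2, let a chain of length $M$ be given. For every $K$ and $\Phi$, there is an instance with $K$ distinct subclasses and angle at least $\Theta$ such that:*

- *its initial gap equals the chain's $\Delta(0)$;*
- *after $M$ rounds, every Newton booster has gap at least the chain's $\min_{V_M}\Delta$.*

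The proof is in Appendix A. A *gate* is a pair of examples with labels $y_\pm$. Each hypothesis of level $s$ has a large component on a gate, whose high curvature suppresses its score. The curvature falls only after a hypothesis of level $s-1$ has moved the gate.

### 2.4 Theoretical Guarantees

We first record the upper bound. This is the argument of [1, Theorem 2], with one constant left free for use in Section 3.

**Theorem 2.** *Under Assumption 1, suppose that*
$$l(y,z+a)\le l(y,z)+l'(y,z)a+\tfrac\rho2\,l''(y,z)a^2\quad\text{for all }y,z,a.\tag{2}$$
*On every instance with angle at least $\Theta$, the HNBM with learning rate $1/\rho$ satisfies*
$$\mathbb E\,\Delta(f^M)\le\Big(1-\frac{\Theta^2}{\kappa\rho}\Big)^M\Delta(0).$$

*Proof.* A Newton fit $h$ with score $\Gamma$ has $\|h\|_f^2=-\langle h,g\rangle=\Gamma^2$. By (2), the step lowers $L$ by at least $\Gamma^2/(2\rho)$. Since $\|b\|_f^2\le\kappa\|b\|^2$, Jensen's inequality and (1) give $\mathbb E\,\Gamma^2\ge\Theta^2\|g\|^2/\kappa\ge2\Theta^2\Delta/\kappa$, conditionally on the current ensemble. ∎

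The choice $\rho=\kappa$ is always valid and gives the rate of [1]. Replacing $\|b\|_f^2$ by $\kappa\|b\|^2$ and $\rho$ by $1$ in the proof gives the rate $1-\Theta^2/\kappa$ of gradient boosting [4].

**Theorem 3.** *For every $\kappa>1$ there is a loss, analytic in $z$ and satisfying Assumption 1, with the following property. For all $0<\Theta\le1/5$, $M\ge1$, $K$ and $\Phi$, there is an instance with angle at least $\Theta$ and $\Delta(0)>0$ on which every Newton booster satisfies*
$$\Delta(f^M)\ \ge\ \Big(1-\frac{\Theta^2}{\kappa^2(1-4\Theta)^2}\Big)^M\Delta(0).$$

The proof is in Appendix B. Each new direction of the chain is concentrated on a fresh *trap*, an example whose curvature is $1$ at the current prediction and nearly $\kappa$ once it moves. The Newton fit overrates this direction by a factor $\kappa$. The directions are conjugate for a limiting quadratic loss, so refitting earlier coefficients gains almost nothing.

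Gradient boosting retains its rate $1-\Theta^2/\kappa$ on the same instance. The slowdown is therefore caused by the second-order weights.

## 3 The Regularized Logistic Loss

The loss in Theorem 3 was designed for the proof. We now consider the classification loss named in [1],
$$\log(1+e^{-yz})+\tfrac\lambda2z^2,\qquad y\in\{-1,1\},\qquad \kappa=1+\tfrac1{4\lambda}.$$

**Theorem 4.** *For every $\eta\in(0,1)$ there is $\eta_0>0$ such that the following holds for this loss whenever $0<\Theta\le\eta_0$ and $\kappa\ge1/\eta_0$. Put*
$$r=\frac{\Theta^2\log\kappa}{2\kappa^2}.$$

*(a) On every instance with angle at least $\Theta$, the HNBM with learning rate $(1-\eta)\log\kappa/(2\kappa)$ satisfies*
$$\mathbb E\,\Delta(f^M)\le\big(1-(1-\eta)r\big)^M\Delta(0).$$

*(b) There is $A>0$, depending only on $\eta,\kappa,\Theta$, such that for all $M\ge1$, $K$ and $\Phi$, some instance with angle at least $\Theta$ and $\Delta(0)>0$ forces every Newton booster to satisfy*
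$$\Delta(f^M)\ge A\big(1-(1+\eta)r\big)^M\Delta(0).$$

The proof is in Appendix C. Here a trap is an example classified correctly with margin about $\log\kappa$. Its curvature is nearly minimal, yet its loss rises steeply after a move of about $\log\kappa$. This distance is the source of the logarithm in both bounds.

## 4 Conclusion

As $\Theta\to0$, the HNBM with a constant learning rate is worst-case optimal among all Newton boosters, including the leading constant. This holds over the losses allowed in [1], and also for the regularized logistic loss alone as $\kappa\to\infty$. A better guarantee requires further assumptions or a different fitting problem, such as the regularized Hessians of [6] or the corrected targets of [8].

Our instances have very uneven weights, so their unweighted versions are very large. Whether the same bounds hold for decision trees, or for datasets of moderate size, remains open.

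## A Proof of Lemma 1

**Step 1: Slack.** By (1), $g$ is Lipschitz and $\|g\|$ is bounded away from zero on $V_M$. By uniform continuity of $l''$, the ratio $\|b\|_f/\|b\|_{f'}$ tends to $1$ uniformly as $\|f-f'\|\to0$. Hence (ii) yields $\omega>0$ such that, for every $f\in V$ within distance $\omega$ of $V_{s-1}$, some $b\in\mathcal B_s$ satisfies
$$\frac{\langle b,g(f)\rangle^2}{\|b\|_f^2+(1+\omega)\pi(b)^2}\ge\Big(1+\frac\delta2\Big)\frac{\|g(f)\|^2}\Lambda.\tag{3}$$
Put $V_{M+1}=V$, and let $\mathcal B_{M+1}$ be the unit sphere of $V$. Then (i) also holds for $s=M+1$.

**Step 2: The hypotheses.** A gate is a pair of new examples with labels $y_\pm$, each of weight $\tau/2$. We identify it with its normalized indicator $w$. If $\langle f,w\rangle=z$ and $f$ is constant on the pair, then
$$\langle w,\nabla L(f)\rangle=\sqrt\tau\,\varphi'(z/\sqrt\tau),\qquad \|w\|_f^2=\varphi''(z/\sqrt\tau).$$
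We choose $\tau$ last. Everything else is defined in orthonormal coordinates and does not depend on it.

Set $C_1=\{0\}$ and $D_s=(V_s\ominus V_{s-1})\oplus C_s$. For $s\le M$, let $C_{s+1}$ be spanned by $\dim D_s$ new gates. Put $C=\bigoplus_s C_s$. Let $J$ map $D_s$ isometrically onto $C_{s+1}$ for $s\le M$, and let it vanish on $D_{M+1}$. For a small $\epsilon\in(0,1)$, put $T=I+\epsilon J$.

We use three kinds of *templates*.

- Templates of level $1$ are the nonzero members of $\mathcal B_1$.
- Templates of level $s\in\{2,\dots,M+1\}$ are the vectors $b\pm\pi(b)w$, where $b\in\mathcal B_s$ and $w$ is a gate of $C_s$.
- Gate templates are the nonzero vectors of $\bigoplus_{s\text{ even}}C_s$ or of $\bigoplus_{s\text{ odd}}C_s$ with integer coordinates in $[-Q,Q]$. We take $Q$ so large that every nonzero vector of $C$ has cosine at least $1/2$ with one of them.

From the normalized templates of each level, select a finite $\epsilon$-net. A set $\mathcal H^{(k)}$ consists of the vectors $Th$, where $h$ is a selected template or a gate template. Different nets give $K$ distinct subclasses, and the argument below applies to each. After normalization, each template is within $3\epsilon$ of a hypothesis of the same kind and level, and conversely.

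**Step 3: The angle.** Let $c=c_V+c_C$ be a unit vector in $V\oplus C$. Some template of level $M+1$ has squared cosine at least $\|c_V\|^2/(\Theta^{-2}-5)$ with $c$. Some gate template has squared cosine at least $\|c_C\|^2/4$. The larger of these is at least $1/(\Theta^{-2}-1)>\Theta^2$. For small $\epsilon$, every subclass therefore spans $V\oplus C$, and the angle is at least $\Theta$.

**Step 4: One level per round.** We prove by induction that
$$F_t\subset T(D_1\oplus\dots\oplus D_t)\qquad(0\le t\le M).\tag{4}$$
Let $t<M$ and $f=T\sum_s x_s$, where $x_s\in D_s$ and $x_s=0$ for $s>t$. The $V$-component of $f$ lies in $V_t$. Its $C_{s+1}$-component is $\epsilon Jx_s$ plus the $C_{s+1}$-component of $x_{s+1}$. Write the gradient on $V\oplus C$ as $g_V+g_C$, and note that $g_V\ne0$. We compare three scores.

First, every gate of level at least $t+2$ has coordinate zero, hence zero gradient and curvature $\kappa$. Since $\|b\|_f^2+\kappa\pi(b)^2\ge\Lambda$, condition (i) shows that every template of level at least $t+2$ has score at most
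$$\|g_V\|/\sqrt\Lambda.\tag{5}$$

Second, put $\omega_s=\omega(\epsilon/2)^s$. Let $j\le t$ be the largest index with $\|x_j\|>\omega_j$, or $j=0$ if there is none. The $V$-component of $f$ is within $\omega$ of $V_j$. If $j\ge1$, the $C_{j+1}$-component of $f$ has norm at least $\epsilon\omega_j-\omega_{j+1}=\omega_{j+1}$. Some gate $w$ of $C_{j+1}$ then has coordinate at least $\omega_M/\sqrt{\dim C}$ in absolute value. We choose $\tau$ so small that this implies $\|w\|_f^2\le1+\omega$.

Apply (3) with $s=j+1$. If $j\ge1$, use the template $b\pm\pi(b)w$ with the favorable sign, and if $j=0$, use $b$. This gives a template of level at most $t+1$ with score at least
$$\sqrt{1+\delta/2}\ \|g_V\|/\sqrt\Lambda.\tag{6}$$

Third, some gate template has score at least
$$\|g_C\|/(2\sqrt\kappa).\tag{7}$$

The maximum of (6) and (7) exceeds (5) by at least $\delta'\|g_V+g_C\|$, where $\delta'>0$ depends only on $\delta,\kappa,\Theta$. On unit vectors, the score is Lipschitz with constant $(1+\sqrt\kappa)\|g_V+g_C\|$. For small $\epsilon$, chosen independently of $f$ and $\tau$, every maximizer in a subclass is therefore $Th$ with $h$ of level at most $t+1$ or $h$ a gate template.

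In the first case, $h\in D_1\oplus\dots\oplus D_{t+1}$. In the second, write $h=\sum h_s$ with $h_s\in C_s$. The vectors $Th_s\in C_s\oplus C_{s+1}$ have disjoint supports, because only one parity occurs. Those with $s\ge t+2$ are orthogonal to the gradient. The maximal score is positive, so deleting such a nonzero term would leave a gate template with a strictly larger score. Thus $h\in D_1\oplus\dots\oplus D_{t+1}$ again, which proves (4).

**Step 5: The gap.** On $V\oplus C$, the loss is the chain's loss plus one separate term for each gate, and each gate term is minimized at zero. The initial gap is therefore unchanged. By (4), the $V$-component of $f^M$ lies in $V_M$, which gives the lower bound. ∎

## B Proof of Theorem 3

For real labels, use $l(y,z)=\frac12(z-y)^2$. Add a gate label and a trap label, with respective losses
$$\varphi(z)=\tfrac12z^2+(\kappa-1)\log\cosh z,\qquad \chi(z)=\tfrac\kappa2z^2-(\kappa-1)\log\cosh z .$$
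Assumptions 1 and 2 hold, and $\chi''(0)=1$. By Lemma 1, it suffices to construct a chain with the required gap.

**Step 1: A triangular contraction.** Define $N>1$ and $0<p<q<1$ by
$$N=\kappa^2(\Theta^{-1}-3.95)^2,\qquad q^2=1-1/N,\qquad p^2=1-1/\sqrt N .$$
In $\ell_2$, with standard basis $e_1,e_2,\dots$, let $c=(q^s)_{s\ge1}$ and let $Z$ be the left shift. Put
$$Y=\psi(Z),\qquad \psi(z)=\frac{1+p}{1+q}\cdot\frac{q-z}{1-pz}.$$
On the unit circle, $|\psi|^2$ is a monotone function of $\operatorname{Re}z$, with $|\psi(-1)|=1$ and $|\psi(1)|\le1$. Hence the Toeplitz operator $Y$ is a contraction. It is upper triangular, with diagonal entries $q(1+p)/(1+q)\ge p$, and $Yc=0$.

Let $c_{\ge s}$ be $c$ with its first $s-1$ entries set to zero. For $s\ge2$ we have $(qI-Z)c_{\ge s}=-c_se_{s-1}$. Consequently, for all $s$,
$$\|c_{\ge s}\|^2=Nc_s^2,\qquad \|Yc_{\ge s}\|^2\le c_s^2/(1-p^2)=\sqrt N\,c_s^2.\tag{8}$$

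Restrict $Y$ to the space $G$ of sequences with $\beta_{s+1}=q\beta_s$ for all $s>M$. This space has dimension $M+1$, contains $c,e_1,\dots,e_M$, and is mapped by $Y$ into $\mathbb R^M$. On $G$, put $X=(I-Y^*Y)^{1/2}$, so that
$$\|X\beta\|^2+\|Y\beta\|^2=\|\beta\|^2.$$

**Step 2: The dataset.** Identify $G$ isometrically with $\mathbb R^{M+1}$. Take $M+1$ examples of weight $1$ with label vector $Xc$, and $M$ traps of small rational weight $\sigma$. Let $V$ be the space of all prediction vectors, with orthonormal coordinates $(x,a)\in\mathbb R^{M+1}\times\mathbb R^M$. Define
$$E\beta=(X\beta,\ Y\beta/\sqrt\kappa),\qquad V_s=E\,\operatorname{span}(e_1,\dots,e_s).$$
Vectors of $V_s$ have $a_i=0$ for $i>s$.

Let $\tilde L=\frac12\|x-Xc\|^2+\frac\kappa2\|a\|^2$, with gradient $\tilde g$. Since $|\tanh z|\le1$ and $\log\cosh z\le|z|$,
$$\|g-\tilde g\|\le\kappa\sqrt{M\sigma},\qquad 0\le\tilde L-L\le\kappa\sqrt{2M\sigma\tilde L}.\tag{9}$$
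Using $Yc=0$, we also have
$$\tilde L(E\beta)=\tfrac12\|\beta-c\|^2,\qquad \tilde g(E\beta)=\big(X(\beta-c),\ \sqrt\kappa\,Y(\beta-c)\big).$$
In particular, $\|\tilde g\|\ge q^M\|c\|$ on $V_M$.

Now $L(Ec)=0$ and $L(0)=\frac12\|c\|^2$. By (9), $\min_{V_M}\Delta/\Delta(0)\to q^{2M}$ as $\sigma\to0$. This limit strictly exceeds the fraction in the theorem, because $N>\kappa^2(\Theta^{-1}-4)^2$. It remains to verify (i) and (ii).

**Step 3: Matching an arbitrary direction.** Let $\xi\in V$ with $\|\xi\|\le1$. Define $v\in G$ by $\langle v,\beta\rangle=\langle\xi,(X\beta,\sqrt\kappa Y\beta)\rangle$ for all $\beta\in G$. Then $\|v\|\le\sqrt\kappa$. For $s\le M$, put
$$\theta=\langle v,c_{\ge s}\rangle/c_s,\qquad b_s(\xi)=E\Big(\sum_{i<s}v_ie_i+\theta e_s\Big)\in V_s .$$
By (8), $\theta^2\le N+\kappa\sqrt N$. For $f=E\beta\in V_{s-1}$, the sequence $\beta-c$ agrees with $-c$ from index $s$ onward. Therefore
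$$\langle b_s(\xi),\tilde g(f)\rangle=\sum_{i<s}v_i(\beta_i-c_i)-\theta c_s=\langle v,\beta-c\rangle=\langle\xi,\tilde g(f)\rangle.\tag{10}$$

**Step 4: The denominator.** On $V_s$, define a norm by
$$R(x,a)^2=\|x\|^2+a_s^2+2\kappa\sum_{i<s}a_i^2 .$$
It satisfies $R(E\beta)^2\le2\|\beta\|^2$ and
$$R(Ee_s)^2\le\frac1\kappa+2(1-Y_{ss}^2)\le\frac1\kappa+\frac2{\sqrt N}.$$
For $b=b_s(\xi)$, the triangle inequality gives
$$R(b)\le\sqrt{2\kappa}+\sqrt{N/\kappa+3\sqrt N+2\kappa}\le\sqrt{N/\kappa}+\big(\sqrt2+\tfrac32\big)\sqrt\kappa\le\sqrt\kappa\,(\Theta^{-1}-1).$$
Since $\Theta\le1/5$, it follows that $\|b\|^2\le R(b)^2\le\kappa(\Theta^{-2}-9)<\Lambda$.

At any $f\in V_{s-1}$, trap $s$ has curvature $1$. Using $\kappa-\frac1\kappa\le2\kappa(1-\frac1\kappa)$ for the earlier traps, we obtain
$$\|b\|_f^2+\pi(b)^2\le\frac\Lambda\kappa+\Big(1-\frac1\kappa\Big)R(b)^2\le\Lambda-3(\kappa-1).\tag{11}$$

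Choose $\vartheta\in(0,1)$ with $\vartheta^2\Lambda>\Lambda-3(\kappa-1)$, and set $\mathcal B_s=\{b_s(\xi):\|\xi\|=\vartheta\}$. With $\tilde g$ in place of $g$, (10) gives (i) with the factor $\vartheta$ to spare. Taking $\xi$ parallel to $\tilde g(f)$, (10) and (11) give (ii) with a margin independent of $\sigma$ and $f$.

Finally, $\|g-\tilde g\|/\|\tilde g\|\to0$ uniformly on $V_M$ as $\sigma\to0$, and $\|b\|\le\sqrt\Lambda$. For small $\sigma$, both conditions therefore hold for $g$, and $g$ has no zero on $V_M$. ∎

## C Proof of Theorem 4

Put $H=1/\lambda=4(\kappa-1)$. After normalization, label $-1$ has loss $\ell(z)=H\log(1+e^z)+z^2/2$, and label $+1$ has loss $\ell(-z)$. With $\varsigma(z)=1/(1+e^{-z})$,
$$\ell'(z)=z+H\varsigma(z),\qquad \max\{1,\kappa e^{-|z|}\}\le\ell''(z)\le1+He^{-|z|}.\tag{12}$$
Assumption 2 holds with $y_\pm=\pm1$.

### C.1 The upper bound

We use the bound of Jaakkola and Jordan [15]. The function $\log\cosh(z/2)$ is concave in $z^2$, and its tangent bound gives
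$$\ell(z+a)\le\ell(z)+\ell'(z)a+\frac{a^2}2\Big(1+H\frac{\tanh(z/2)}{2z}\Big).$$
The bracket is at most $\min\{\kappa,\,1+2\kappa/|z|\}$. Let $z_0=\log\kappa-2\log\log\kappa$. By (12), the ratio of the bracket to $\ell''(z)$ is at most $\kappa/\log^2\kappa$ for $|z|\le z_0$, and at most $1+2\kappa/z_0$ otherwise. Thus (2) holds with $\rho=(2+o(1))\kappa/\log\kappa$, and with any larger $\rho$. Theorem 2 gives (a).

### C.2 The lower bound

We construct a chain and apply Lemma 1. Fix $\varepsilon\in(0,1/10)$. Implied constants depend only on $\varepsilon$. The notation $o(\cdot)$ refers to $\kappa\to\infty$ and $\Theta\to0$, in any manner, uniformly in all other variables.

**Step 1: Parameters.** Put
$$B=\log\kappa+\log\log\kappa,\qquad W=\lfloor\varepsilon\Lambda\rfloor,\qquad c=\sqrt{2(1+\varepsilon)BHW},$$
$$c_i=c\sqrt{1-(1-\varepsilon)i/W}\quad(0\le i\le W),\qquad \nu_i=\frac{(1-\varepsilon)H}{c_{i-1}}\quad(1\le i\le W).$$
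Then $c_i\asymp c$, $\nu_i\asymp H/c$ and $\nu_i^2\asymp\Theta^2/B$. In particular, $H=o(c)$. Also,
$$c_{i-1}-c_i\ge\frac{c_{i-1}^2-c_i^2}{2c_{i-1}}=(1+\varepsilon)B\nu_i.\tag{13}$$
Choose a rational $q\in(0,1)$ with
$$1-q^2=(1+o(1))\frac{c^2}{(1-6\varepsilon)\Lambda H^2}.\tag{14}$$
The right side is of order $B/H$, so $q\to1$.

**Step 2: The dataset.** All examples have label $-1$. There is one *anchor* of weight $\Omega$, and there are blocks $j=0,\dots,\lceil M/W\rceil$. Block $j$ contains $W$ traps of weight $q^{2j}$ and a *reservoir* of $\lceil\kappa\rceil$ examples of weight $q^{2j}/\lceil\kappa\rceil$. Let $e_{j,i}$ and $u_j$ be the normalized indicators of its traps and its reservoir. These vectors are orthonormal, and we call their span $U$.

Let $z^*\neq0$ minimize $\ell$. Define $b_0$ to equal $z^*$ on the anchor, $-B$ on every trap, and $-c+k$ on the $k$-th example of every reservoir. Put
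$$V=\mathbb Rb_0+U,\qquad d_{j,i}=\nu_iu_j+e_{j,i}.$$
For $0\le t<W$, let $V_{1+jW+t}$ be spanned by $b_0$, all $u_{j'}$ and $e_{j',i}$ with $j'<j$, and $d_{j,1},\dots,d_{j,t}$.

Let $\mathcal B_s$ consist of the unit sphere of $V_s$ and, when $s-1=1+jW+t$, the additional vector $d_{j,t+1}/(2\nu_{t+1})\in V_s$. The squared norm of this vector is $O(B/\Theta^2)=o(\Lambda)$.

**Step 3: The anchor.** The block weights are summable. Hence there is $K_0$, independent of $M$ and $\Omega$, that bounds $\|b_0\|+H\|\mathbf 1\|$ when both vectors are restricted to the blocks. In particular, $\|g(b_0)\|\le K_0$. For $f\in\alpha b_0+U$, (1) gives
$$\|g(f)\|\ge\|f-b_0\|-K_0\ge\sqrt\Omega\,|z^*|\,|\alpha-1|-K_0 .$$
Call $f$ *anchored* if $|\alpha-1|\le1/c$. Choose a rational $\Omega$, independent of $M$, so large that
$$\|g(f)\|\ge(3K_0+2c)(1+|\alpha|)\quad\text{whenever $f$ is not anchored.}\tag{15}$$
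Put $\zeta^2=2(\kappa+\Theta^{-2})/\Lambda=o(1)$. Enlarging $\Omega$, we also arrange that the projection of $b_0$ onto $U$ has norm at most $\zeta\|b_0\|$.

**Step 4: Local estimates and condition (i).** Let $f\in V_{1+jW+t}$, where $1+jW+t\le M$. Dropping the block index $j$, write
$$f=\alpha b_0+q^j\sum_{i\le t}a_id_i+(\text{terms on earlier blocks}),\qquad x=\sum_{i\le t}\nu_ia_i,\qquad \gamma=q^{-j}g(f).$$
Put $a_i=0$ for $i>t$.

Suppose $f$ is anchored. Trap $i$ has prediction $a_i-\alpha B=a_i-B+o(1)$, and the reservoir has predictions $x-\alpha c+\alpha k$. The latter are spaced at least $1/2$ apart, so (12) gives
$$\langle u,\gamma\rangle=x-c+O(H),\qquad \|u\|_f^2=O(1).\tag{16}$$
Since $He^{-B}=o(1)$, the traps with $i>t$ satisfy
$$|\langle e_i,\gamma\rangle|\le2B,\qquad \|e_i\|_f^2=1+o(1).\tag{17}$$
The same estimates hold in each later block at its own scale, with $x=0$ and all $a_i=0$. Using the reservoir of block $j+1$ for anchored $f$, and (15) otherwise, we find in both cases that
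$$\|g(f)\|\ge q^jc/2.\tag{18}$$

We also have $|\langle e_{t+1},g\rangle|\le\nu_{t+1}\|g\|$. For anchored $f$, this follows from (17), (18) and $\nu_{t+1}c\ge(1-\varepsilon)H\ge4B$. Otherwise it follows from (15), because $|\langle e_{t+1},g\rangle|\le H(1+|\alpha|)$.

Hence the additional vector $u/2+e_{t+1}/(2\nu_{t+1})$ satisfies (i). Unit vectors satisfy it by Cauchy–Schwarz.

**Step 5: Condition (ii).** Let $f\in V_{s-1}$. Write $s-1=1+jW+t$, or take $j=t=0$ if $s=1$. Let $P$ be the projection onto $V_{1+jW+t}\subset V_s$. We use $\pi(b)^2\le\Theta^{-2}$ throughout.

If $\|Pg\|\ge\zeta\|g\|$, then $b=Pg/\|Pg\|$ satisfies (ii) with $\delta=1$. Assume from now on that $\|Pg\|<\zeta\|g\|$.

Let $U'=U\cap V_{1+jW+t}$, and let $P''$ be the projection onto $U\ominus U'$. The components of $g$ along $U'$ and along $b_0$ each have norm at most $\zeta\|g\|$. Moreover, $b_0/\|b_0\|$ is within $O(\zeta)$ of a unit vector spanning $V\ominus U$. Therefore $\|g\|\le(1+o(1))\|P''g\|$.

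Since $\nabla L(f)=f+H\varsigma(f)$ and $f-\alpha b_0\in U'$,
$$P''g=P''\big(\alpha b_0+H\varsigma(f)\big).$$
This has norm at most $K_0(1+|\alpha|)$. By (15), $f$ is anchored, and in particular $s\ge2$.

The range of $P''$ involves only blocks $j'\ge j$. In absolute value, the coordinates of $\alpha b_0+H\varsigma(f)$ are $(1+o(1))cq^{j'}$ on their reservoirs, at most $Hq^j$ on the first $t$ traps of block $j$, and at most $2Bq^{j'}$ on their other traps. Using $B^2W=o(c^2)$ and (14),
$$\|\gamma\|^2\le(1+o(1))\Big(\frac{c^2+4B^2W}{1-q^2}+WH^2\Big)\le(1-5\varepsilon+o(1))\Lambda H^2 .$$
To prove (ii) with $\delta=\varepsilon/2$, it now suffices to find $b\in\mathcal B_s$ with
$$\frac{\langle b,\gamma\rangle^2}{\|b\|_f^2+\Theta^{-2}}\ge(1-4\varepsilon)H^2.\tag{19}$$

*Case 1: $c-x\ge(1-\varepsilon)c_t$.* By (16) and (17),
$$|\langle d_{t+1},\gamma\rangle|\ge\big((1-\varepsilon)^2-o(1)\big)H,\qquad \|d_{t+1}\|_f^2+4\nu_{t+1}^2\Theta^{-2}=1+o(1).$$
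Since $(1-\varepsilon)^4>1-4\varepsilon$, the vector $d_{t+1}/(2\nu_{t+1})$ satisfies (19).

*Case 2: $c-x<(1-\varepsilon)c_t$.* Put $\beta_i=\max\{a_i-(1+\varepsilon)B,\,0\}$ for $i\le t$, and let $\Sigma=\sum_i\beta_i$. By (13),
$$\sum_i\nu_i\beta_i\ge x-(c-c_t)>\varepsilon c_t,\qquad\text{so}\qquad \Sigma\gtrsim c^2/H\asymp BH/\Theta^2.\tag{20}$$
If $\beta_i>0$, trap $i$ has prediction $\beta_i+\varepsilon B+o(1)$, so $\langle e_i,\gamma\rangle\ge\beta_i+(1-o(1))H$. By (16) and $c_t\le c_{i-1}$, we also have $\nu_i\langle u,\gamma\rangle\ge-(1-\varepsilon+o(1))H$. Thus $\langle d_i,\gamma\rangle\ge\beta_i+\varepsilon H/2$. The vector $h=\sum_i\beta_id_i\in V_{s-1}$ therefore satisfies
$$\langle h,\gamma\rangle^2\gtrsim H^2\big(\Sigma^2+\Sigma\|\beta\|^2/H\big).$$

On the other hand, $\|h\|^2\lesssim\|\beta\|^2+\Theta^2\Sigma^2/B$. Traps with $\beta_i\ge B$ have curvature $O(1)$, and the remaining traps contribute at most $\kappa B\Sigma$ to $\|h\|_f^2$. With (16) and (20), this gives
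$$\|h\|_f^2+\frac{\|h\|^2}{\Theta^2}\ \lesssim\ \frac{\|\beta\|^2}{\Theta^2}+\frac{\Sigma^2}B+\kappa B\Sigma\ \lesssim\ \Big(\frac1B+\Theta^2\Big)\Big(\Sigma^2+\frac{\Sigma\|\beta\|^2}H\Big).$$
Since $1/B+\Theta^2=o(1)$, the unit vector $h/\|h\|$ satisfies (19). This proves (ii). By (18), $g$ has no zero on $V_M$, so we have a chain.

**Step 6: The gap.** By (1) and (18),
$$\min_{V_M}\Delta\ge\frac{c^2}{8\kappa}\,q^{2M/W}.$$
The initial gap satisfies $\Delta(0)\le L(0)\le H\big(\Omega+(W+1)/(1-q^2)\big)$, and this bound is independent of $M$. Finally, (14) gives
$$1-q^{2/W}\le\frac{-\log q^2}W=\frac{1+\varepsilon+o(1)}{1-6\varepsilon}\cdot\frac{2B}{\Lambda H}=\frac{1+\varepsilon+o(1)}{1-6\varepsilon}\,r .$$
Choose $\varepsilon$ small in terms of $\eta$, and then $\eta_0$ small. Lemma 1 gives (b). ∎
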